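# Exact tests for latent factors and gene-level effects in high dimensional correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor methods for correlated samples let every gene have its own covariance matrix, an unknown linear combination of known matrices. Their guarantees are asymptotic in the sample size $n$, although the number of genes $p$ can be large enough to amplify very small calibration errors. We ask whether tests in this model can be valid for every $n$ and $p$ and still match an oracle who knows all $p$ covariance matrices. We assume independent Gaussian genes and a fixed number of bounded, well-conditioned variance components. For almost every design with at least three components, resampling a gene as in parallel analysis cannot be exact unless it is trivial. Nevertheless, we construct a randomized score that is exactly standard normal under every null covariance in the model. On well-conditioned covariances it converges to the oracle's generalized least squares score. It gives exact gene-level tests, when the factors are known, and an exact test of a candidate factor, both with the oracle's limiting power. For factors with unknown directions, Gaussian loadings and bounded strength $\gamma$, it gives a finite-sample valid Bayes factor whose expected logarithm is within $o(p\gamma^2)$ of the oracle's as $n\to\infty$, uniformly in $p$.

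**Keywords:** Latent factors, variance components, similar tests, parallel analysis, Behrens–Fisher problem, e-values

## 1. Introduction

McKennan and Nicolae (2018) model longitudinal, multi-tissue and twin data as
$$
y_g=X\beta_g+C\ell_g+e_g,\qquad e_g\sim N(0,V_g),\qquad V_g=v_{g,1}B_1+\cdots+v_{g,b}B_b\quad(g=1,\ldots,p).\tag{1}
$$
The covariates $X$ and the matrices $B_j$ are known, the factors $C$ are latent, and each gene has its own multipliers $v_g$. They estimate $C$ and its dimension after whitening by an estimate of the average of the $V_g$. They then show that inference on $\beta_g$ is correct as $n\to\infty$. McKennan (2020) extends the method to factors of very different strengths.

Averaging discards the differences between the $V_g$. Whitening each gene by its own estimated covariance would use them, but it raises the incidental parameter problem of Neyman and Scott (1948). The twin study of McKennan and Nicolae has $n=53$ and $p=330{,}168$. A bias of $1/n$ in each standardized gene-level statistic would shift their sum by about eleven standard deviations, and could be mistaken for a factor. Replacing $1/n$ by a higher power of $1/n$ only postpones the problem to larger $p$. We therefore ask: **is there a test for latent factors that is valid for every $n$, $p$ and $V_1,\ldots,V_p$, yet asymptotically as good as knowing each $V_g$?**

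Parallel analysis (Buja and Eyuboglu, 1992; Dobriban, 2020) and its sign-flip version (Hong et al., 2020) rely on symmetries that correlated samples may lack. McKennan and Nicolae try several repairs and find that each still misjudges the number of factors. Optimal methods for heterogeneous noise (Zhang and Mondelli, 2024; De and Kunisky, 2025) are derived for a specified noise covariance. Universal inference (Wasserman et al., 2020) is valid in finite samples, but it maximizes the null likelihood over all $pb$ multipliers.

Even for one gene, (1) contains the Behrens–Fisher problem. Scheffé (1943) solved the two-sample case by constructing independent copies of the numerator of a $t$ statistic. Wijsman (1958) and Linnik (1968) studied similar tests when the sufficient statistic is incomplete. Exact tests are known for a number of mixed model designs (Khuri et al., 1998), and Peterlin (2026) gives exact conditional goodness-of-fit tests. For general designs one uses approximations (Kenward and Roger, 1997; Barber and Janson, 2022). We know of no earlier test of a fixed effect that is both exactly similar and asymptotically efficient for general $B_1,\ldots,B_b$.

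We construct one, assuming that $b$ is fixed and the $B_j$ are bounded and well conditioned. Theorem 1 shows that the oracle's generalized least squares (GLS) score has an observable approximation whose null distribution is exactly standard normal. Because the calibration error is zero, this score can be combined over arbitrarily many genes. Theorem 2 and Corollary 1 use it to match, at the detection scale $\gamma=O(\sqrt{n/p})$, every consistent oracle test with exponentially small size. Theorem 3 gives the oracle's local power against a candidate factor.

Section 2 sets up the problem, Section 3 gives the procedures and results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Basic notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $V(v)=\sum_jv_jB_j$ and $\Theta_+=\{v:V(v)\succ0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed quantities in the statement at hand. The exponent $a>0$ depends on the same quantities and may decrease from line to line. A *randomized statistic* is a function of the data and an independent uniform variable. Different genes use independent uniform variables.

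### 2.2. The model and the oracle

Genes are independent and follow (1). The $B_j$ are symmetric $n\times n$ matrices.

**Assumption 1.** *The number $b$ is fixed, and for a known constant $c\ge1$:*

*(a) $\|B_j\|\le c$ for all $j$;*

*(b) the $b\times b$ matrix with entries $n^{-1}\operatorname{Tr}(B_rB_s)$ has smallest eigenvalue at least $c^{-1}$;*

*(c) the set $\Theta_0=\{v:\max_j|v_j|\le c,\ V(v)\succeq c^{-1}I_n\}$ is non-empty.*

These are the conditions on the $B_j$ in Assumption 1(a) of McKennan (2020). Validity will hold on all of $\Theta_+$, and efficiency on $\Theta_0$.

Known nuisance covariates, including known factors, are removed by passing to their orthogonal complement. Removing $k$ of them changes each $\operatorname{Tr}(B_rB_s)$ by at most $2kc^2$. So if $k=o(n)$, Assumption 1 continues to hold for large $n$ with $2c$ in place of $c$. After reparametrizing $\beta$, one gene then follows
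$$
y\sim N\{X\beta,V(v)\},\qquad X\in\mathbb R^{n\times d},\qquad X^TX=I_d.\tag{2}
$$
An oracle who knows $V=V(v)$ would use the GLS score
$$
z=J^{-1/2}X^TV^{-1}y\sim N(J^{1/2}\beta,I_d),\qquad J=X^TV^{-1}X.
$$

When testing for latent factors we also remove the observed covariates, so that $y_g=C\ell_g+e_g$. The null distribution $P_0$ has $\ell_g=0$ for all $g$.

## 3. Exact tests for effects and latent factors

### 3.1. Why resampling cannot be exact

An exact parallel analysis would replace each gene by a resampled vector with the same null distribution.

**Proposition 1.** *Let $b\ge3$. For Lebesgue almost every $(B_1,\ldots,B_b)$ with $\Theta_+\neq\emptyset$, the following holds. If a Markov kernel sends $y\sim N\{0,V(v)\}$ to a vector $y^*$ with the same distribution for every $v\in\Theta_+$, then $y^*=\pm y$ almost surely.*

Such a scheme leaves $\sum_gy_gy_g^T$ unchanged, so it cannot reveal a factor. Balanced designs with exchangeable individuals are among the exceptions. In general, a different route to exactness is needed.

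### 3.2. An exact version of the GLS score

We first extract $b$ ordinary samples whose variances determine $v$.

**Lemma 1.** *Under Assumption 1 there is a constant $\eta>0$ such that the following holds for large $n$, with $m=\lfloor\eta n\rfloor$. For every subspace $\mathcal N\subset\mathbb R^n$ of dimension at most $\eta n$, there are unit vectors $x_{il}\perp\mathcal N$ $(i\le b,\ l\le3m)$ and a $b\times b$ matrix $M$ with $\|M^{-1}\|\lesssim1$ such that*
$$
x_{il}^TB_jx_{i'l'}=M_{ij}\,1\{(i,l)=(i',l')\}\qquad(j=1,\ldots,b).
$$

Thus the contrasts $x_{il}^Ty$ are independent for every $v$, and those in group $i$ have common variance $\sigma_i^2=(Mv)_i$. For one group, this is the construction that Knill et al. (2000) used for quantum codes; see also Li and Poon (2008). We need in addition that $M$ be well conditioned.

The variance of any linear estimate of $\beta$ is now a known linear combination of the $\sigma_i^2$. If the coefficients are non-negative, Scheffé's construction gives an exact $t$ statistic. They need not be. Suppose $B_1=I_n$, $B_2$ is the partition matrix of many pairs and one family of four, and $X$ is proportional to the indicator of that family. The GLS estimate has variance $v_1+4v_2=2(v_1+2v_2)-v_1$. Every contrast orthogonal to $X$ has a variance that is a non-negative combination of $v_1+2v_2$ and $v_1$, so no such contrast is a copy of the estimate.

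The next lemma, our main technical result, allows coefficients of either sign.

**Lemma 2.** *Fix $b$, $d$ and $\kappa\ge4$, and let $A_1,\ldots,A_b$ be known symmetric $d\times d$ matrices. Let $Z\sim N(\mu,\Sigma)$ and $w_i\sim N(0,\sigma_i^2I_{2m})$ $(i\le b)$ be independent, where the $\sigma_i^2>0$ are unknown and $\Sigma=\sum_i\sigma_i^2A_i\succ0$. There is a randomized statistic $\zeta$ such that:*

*(a) if $\mu=0$, then $\zeta\sim N(0,I_d)$.*

*If also $4\sum_i\sigma_i^2\|A_i\|\le\kappa\lambda_{\min}(\Sigma)$, then with $z_0=\Sigma^{-1/2}Z$:*

*(b) if $\mu=0$, then $P(\|\zeta-z_0\|>m^{-a})\lesssim m^{-a}$;*

*(c) for each $t>0$, $P(\|\zeta\|>t)-P(\|z_0\|>t)\to0$ as $m\to\infty$, uniformly in $\mu$, the $\sigma_i$ and the $A_i$.*

The proof removes the bias of the plug-in score one Fourier frequency at a time, in the spirit of Stefanski (1989). This produces a signed kernel. Averaging over rotations of the $w_i$ makes its negative part small for *every* data set. Adding a little uniform mass then turns it into a probability distribution from which we can draw.

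It remains to choose the GLS weights without disturbing independence. Sample splitting is the usual device in adaptive estimation (Bickel, 1982). Here the split must give independent pieces for every $v$.

**Algorithm 1.**

*(a) Let $\mathcal G$ be a maximal $n^{-1/(2b)}$-separated subset of $\Theta_0$. Let $\mathcal K$ be the span of the columns of $V(u)^{-1}X$ over $u\in\mathcal G$. Apply Lemma 1 with $\mathcal N=\sum_jB_j\mathcal K$.*

*(b) Let $s\in\mathbb R^b$ contain the mean squares of the first $m$ contrasts in each group. Let $\hat v$ be the point of $\mathcal G$ nearest to $M^{-1}s$, and put $\hat V=V(\hat v)$.*

*(c) Put $Z=X^T\hat V^{-1}y$ and $A_i=\sum_j(M^{-1})_{ji}X^T\hat V^{-1}B_j\hat V^{-1}X$. Let $w_i$ contain the other $2m$ contrasts in group $i$. Return $\hat v$ and the statistic $\zeta$ of Lemma 2, with $\kappa$ a sufficiently large constant.*

If $n$ is too small for step (a), we return a fixed $\hat v\in\Theta_0$ and an independent standard normal $\zeta$.

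**Theorem 1.** *Suppose Assumption 1 and model (2) hold, with $d$ fixed. The output of Algorithm 1 has the following properties.*

*(a) For every $n$ and every $v\in\Theta_+$, if $\beta=0$ then $\zeta\sim N(0,I_d)$, independently of $\hat v$.*

*(b) If $\beta=0$ and $v\in\Theta_0$, then for each fixed $r\ge1$,*
$$
E\|\zeta-z\|^r+E\|\hat v-v\|^r\lesssim n^{-a}.
$$

*(c) For each $t>0$, $P(\|\zeta\|>t)-P(\|z\|>t)\to0$ as $n\to\infty$, uniformly in $X$, $v\in\Theta_0$ and $\beta\in\mathbb R^d$.*

So the $\chi^2_d$ test based on $\|\zeta\|^2$ has exact size and the oracle's limiting power. No condition on the leverages of $X$ is needed. With $C$ known, the resulting p-values are independent across genes and exactly uniform under the null.

Suppose instead that we remove an estimate $\hat C$ computed from other genes, with $[X\ \hat C]$ of full column rank. The usual bound for a Gaussian mean shift shows that, given $\hat C$, the null law of $\zeta_g$ is within total variation distance
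$$
\tfrac12\min_u\|V_g^{-1/2}(C\ell_g-\hat Cu)\|
$$
of $N(0,I_d)$. Estimating $V_g$ contributes nothing to this error.

### 3.3. Testing for latent factors

Fix $K$. Let $\pi$ be any distribution on pairs $(C,\Gamma)$ with $C^TC=I_K$ and $0\preceq\Gamma\preceq\gamma I_K$. Under the alternative $P_1$, we draw $(C,\Gamma)\sim\pi$ and then independent loadings $\ell_g\sim N(0,\Gamma)$. Up to bounded factors, the eigenvalues of $\Gamma$ correspond to the strengths $\gamma_k$ of McKennan and Nicolae. The prior may be uniform, or may favour sparse, heritable or batch-like factors.

Let $z_g$, $J_g$, $\zeta_g$ and $\hat v_g$ be the quantities of Sections 2.2 and 3.2 for gene $g$, computed with $X=C$. Put $\hat J_g=C^TV(\hat v_g)^{-1}C$. Let
$$
\Lambda(x;H)=|I_K+H|^{-1/2}\exp\{\tfrac12x^TH(I_K+H)^{-1}x\}
$$
be the density of $N(0,I_K+H)$ relative to $N(0,I_K)$. The oracle's Bayes factor $\mathcal L=dP_1/dP_0$ and our observable version are
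$$
\mathcal L=\int\prod_{g=1}^p\Lambda(z_g;J_g^{1/2}\Gamma J_g^{1/2})\,d\pi,\qquad
\tilde{\mathcal L}=\int\prod_{g=1}^p\Lambda(\zeta_g;\hat J_g^{1/2}\Gamma\hat J_g^{1/2})\,d\pi.
$$

**Theorem 2.** *Suppose Assumption 1 holds, $K$ is fixed and $\gamma\le c$.*

*(a) For all $n$, $p$ and $v_1,\ldots,v_p\in\Theta_+$, we have $E_0\tilde{\mathcal L}=1$. Hence rejecting when $\tilde{\mathcal L}\ge1/\alpha$ has level $\alpha$.*

*(b) If $v_1,\ldots,v_p\in\Theta_0$, then uniformly in $p$ and $\pi$,*
$$
0\le E_1\log(\mathcal L/\tilde{\mathcal L})\lesssim p\gamma^2n^{-a}.
$$

In the language of Grünwald et al. (2024), $\tilde{\mathcal L}$ is an e-value. The important feature of (b) is the factor $\gamma^2$. The cost of the $pb$ unknown multipliers shrinks with the signal, so it does not swamp weak factors when $p$ is large.

**Corollary 1.** *In the setting of Theorem 2(b), let $n\to\infty$ with $p\gamma^2=O(n)$. Suppose that some sequence of tests, which may use $V_1,\ldots,V_p$, has size at most $e^{-\delta n}$ and power tending to one against $P_1$. Then for every $\delta'\in(0,\delta)$, the test that rejects when $\tilde{\mathcal L}\ge e^{\delta'n}$ has power tending to one. Its size is at most $e^{-\delta'n}$ for all $v_1,\ldots,v_p\in\Theta_+$.*

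The scale $\gamma\asymp\sqrt{n/p}$ is that of the usual detection threshold for a factor with unknown direction (Onatski et al., 2013). When $p/n\to\infty$ and $\|\Gamma\|$ is a large enough multiple of $\sqrt{n/p}$, an oracle can meet the hypothesis by thresholding $\|p^{-1}\sum_g(y_gy_g^T-V_g)\|$. The corollary says that wherever the oracle's threshold for exponentially small size lies, not knowing the $V_g$ does not move it.

### 3.4. Testing a candidate factor

Now let $K=1$ and let the unit vector $C$ be given. Define
$$
T=\frac{\sum_g\hat J_g(\zeta_g^2-1)}{(2\sum_g\hat J_g^2)^{1/2}}.
$$
Reject when $T$ exceeds the upper $\alpha$ quantile of the same expression with the $\hat J_g$ held fixed and the $\zeta_g$ replaced by independent standard normals. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.** *Under Assumption 1, this test has size exactly $\alpha$ for all $n$, $p$ and $v_1,\ldots,v_p\in\Theta_+$. Suppose further that $v_g\in\Theta_0$, the loadings are independent $N(0,\gamma)$, and $n,p\to\infty$ at any relative rate with $\gamma(\sum_gJ_g^2/2)^{1/2}\to h<\infty$. Then its power tends to $\Phi\{h-\Phi^{-1}(1-\alpha)\}$. This is also the limiting power of the most powerful test that knows $V_1,\ldots,V_p$.*

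The size remains exact if the candidate was computed from a separate fold of genes, as in correlated bi-cross validation.

Pooling does have a cost. A test that applies one filter $w$ to all genes and sums $(w^Ty_g)^2$ has Pitman efficiency at most
$$
p^2\Big/\Big(\sum_gJ_g^2\sum_gJ_g^{-2}\Big),
$$
because $w^TV_gw\ge(w^TC)^2/J_g$. If half the genes have three times the information $J_g$ of the others, this bound is $0.36$.

## 4. Discussion

Under Assumption 1, exact calibration in model (1) has no first-order cost, even when resampling is impossible and Scheffé's construction is inefficient.

These are existence results. The constants are large, the exponent $a$ is small, and we have not evaluated the procedures numerically. For small $n$, Algorithm 1 is valid but has no power, so we do not propose it for a study with 53 samples. The integral defining $\tilde{\mathcal L}$ may also be expensive. Exactness uses Gaussian residuals, and the tests for factors use independence between genes.

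Two questions remain. Corollary 1 compares with oracle tests of exponentially small size. It does not give the oracle's fixed-level power curve for a diffuse prior. Also, testing for one more factor is exact only when the factors already found are known. An exact version with estimated factors would give finite-sample inference on $K$ itself.

## Supplementary Material

### S1. Proof of Proposition 1

Fix $V=V(v)\succ0$ and let $r$ be the density of $N(0,2V)$ relative to $N(0,V)$. The kernel preserves both laws, so $E\{r(y)\mid y^*\}=r(y^*)$ when $y\sim N(0,V)$. The variables $r(y)$ and $r(y^*)$ have the same distribution. Strict Jensen's inequality for the square root therefore gives $r(y)=r(y^*)$, that is,
$$
y^TV^{-1}y=y^{*T}V^{-1}y^*\quad\text{almost surely}.
$$
The null sets are the same for all $v$. If the matrices $V(v)^{-1}$ span the symmetric matrices, it follows that $yy^T=y^*y^{*T}$, which is the claim.

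They do span when the $n(n+1)/2$ upper triangular entries of the adjugate of $V(v)$ are linearly independent polynomials in $v$. Dependence is an algebraic condition on the $B_j$, so one independent example suffices.

Take $f_i=v_1+iv_2+i^2v_3$ for $i=0,\ldots,n$, and $V(v)=\operatorname{diag}(f_1,\ldots,f_n)+f_0\mathbf 1\mathbf 1^T$. By the Sherman–Morrison formula, the off-diagonal entries and the row sums of the adjugate are, up to sign, the products $\prod_{j\ne i,k}f_j$ with $0\le i<k\le n$. Any three of the $f_j$ are linearly independent. So at a non-zero point with $f_i=f_k=0$, only the product indexed by $(i,k)$ is non-zero. The products are therefore linearly independent. ∎

### S2. Proof of Lemma 1

Put $q(u)=(u^TB_ju)_{j\le b}$, $\delta=(2c)^{-1/2}$ and $\eta_0=(4bc^3)^{-1}$. For a unit vector $\theta\in\mathbb R^b$, Assumption 1 gives $\|V(\theta)\|^2\le bc^2$ and $\operatorname{Tr}V(\theta)^2\ge n/c$. Hence at least $2\eta_0n$ eigenvalues of $V(\theta)$ have modulus at least $\delta$, and at least half of these have the same sign. Every subspace of codimension less than $\eta_0n$ thus contains a unit vector $u$ with $|\theta^Tq(u)|\ge\delta$.

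Suppose $\dim\mathcal N\le\eta_0n/2$ and let $N=\lfloor\eta_0n/\{2b(b+1)\}\rfloor$. Choose unit vectors $u_{ti}$ $(t\le N,\ i\le b)$ in lexicographic order. Take each one orthogonal to $\mathcal N$, to all earlier vectors, and to their images under all the $B_j$. These are fewer than $\eta_0n$ constraints. We can therefore also require $|\theta^Tq(u_{ti})|\ge\delta$ for a unit vector $\theta$ orthogonal to $q(u_{t1}),\ldots,q(u_{t,i-1})$. The matrix $M_t$ with rows $q(u_{t1}),\ldots,q(u_{tb})$ then has entries in $[-c,c]$ and $|\det M_t|\ge\delta^b$.

Cover $[-c,c]^{b\times b}$ by a bounded number of cubes, on each of which the determinant varies by at most $\delta^b/2$. One cube contains a fixed fraction of the $M_t$. For small enough $\eta$, it contains at least $3m(b+1)$ of them.

Tverberg's (1966) theorem states that any $(k-1)(b+1)+1$ points in $\mathbb R^b$ can be split into $k$ sets whose convex hulls have a common point. Apply it with $k=3m$ to the $i$th rows of the matrices in this cube, and let the common point be the $i$th row of $M$. For each $l\le3m$, that row equals $\sum_t\lambda_{ilt}q(u_{ti})$, where the convex weights $\lambda_{il\cdot}$ have disjoint supports for different $l$.

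The vectors $x_{il}=\sum_t\lambda_{ilt}^{1/2}u_{ti}$ have the stated properties. The matrix $M$ lies in the same cube, so $|\det M|\ge\delta^b/2$ and $\|M^{-1}\|\lesssim1$. ∎

### S3. Proof of Lemma 2

For $m$ below a constant, let $\zeta$ be independent $N(0,I_d)$ noise. Assume from now on that $m$ is large, and put
$$
R=m^{1/(8d+16)},\qquad L=\log m,\qquad\epsilon=m^{-1/10}.
$$
Let $\mathcal F$ be generated by $Z,\|w_1\|,\ldots,\|w_b\|$. Conditional expectation given $\mathcal F$ is the average over independent uniform rotations of the $w_i$, so it involves no unknown parameter. We write $\mathrm i=\sqrt{-1}$.

**Step 1: unbiased estimates of zero.** Split $w_i$ into halves $(w'_{il})_{l\le m}$ and $(w''_{il})_{l\le m}$, with mean squares $S_i'$ and $S_i''$. Put $\hat\Sigma=\sum_iS_i'A_i$. Let $\chi$ indicate the event that $\hat\Sigma\succ0$ and $\sum_iS_i'\|A_i\|\le\kappa\lambda_{\min}(\hat\Sigma)$.

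On this event put $\hat z=\hat\Sigma^{-1/2}Z$, and for $\tau\in\mathbb R^d$ put $h_i=\tau^T\hat\Sigma^{-1/2}A_i\hat\Sigma^{-1/2}\tau$. Then
$$
\sum_ih_iS_i'=\|\tau\|^2,\qquad\sum_i|h_i|S_i'\le\kappa\|\tau\|^2.\tag{S1}
$$
Define
$$
\theta_{il}=(|h_i|/m)^{1/2}w''_{il},\qquad H_\pm=\prod_{i:\,\pm h_i>0}\ \prod_{l\le m}\cos\theta_{il},\qquad r_\pm=\tfrac12\sum_{i:\,\pm h_i>0}|h_i|S_i',
$$
and
$$
D(\tau)=\chi\,e^{r_-}\big(e^{-\mathrm i\tau^T\hat z}H_--H_+\big),\qquad D_0(\tau)=\chi\big(e^{-\mathrm i\tau^T\hat z}-e^{-\|\tau\|^2/2}\big).
$$
Both are taken to be zero when $\chi=0$. By (S1), $|D(\tau)|\le2e^{\kappa\|\tau\|^2}$. Also $D(-\tau)$ is the complex conjugate of $D(\tau)$.

Suppose $\mu=0$ and condition on the first halves. Then $e^{-\mathrm i\tau^T\hat z}$ has mean $\exp(-\frac12\sum_ih_i\sigma_i^2)$. It is independent of $H_\pm$, which has mean $\exp(-\frac12\sum_{\pm h_i>0}|h_i|\sigma_i^2)$. The two terms of $D$ therefore have the same conditional mean. Hence
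$$
ED(\tau)=0\quad\text{for all }\tau\text{ and all admissible }\sigma_1,\ldots,\sigma_b.\tag{S2}
$$

**Step 2: a bound that holds for every data set.** Let $G$ be the event that, for all $i$,
$$
|S_i''/S_i'-1|\le m^{-1/4}\quad\text{and}\quad\max_l(w''_{il})^2\le m^{1/2}S_i'.
$$
It depends only on the directions of the $w_i$, so it is independent of $\mathcal F$. Gaussian and chi-squared tail bounds give $P(G^c)\lesssim e^{-c_0\sqrt m}$ for an absolute constant $c_0>0$.

Let $\|\tau\|\le R$ and $\delta=\kappa R^2m^{-1/4}$, which is at most $1/4$ for large $m$. On $G\cap\{\chi=1\}$, (S1) gives
$$
\max_{i,l}\theta_{il}^2\le\delta m^{-1/4},\qquad\sum_{i,l}\theta_{il}^2\le2\delta m^{1/4},\qquad\sum_i|h_i|\,|S_i''-S_i'|\le\delta.
$$
Since $|\log\cos\theta+\theta^2/2|\le\theta^4$ for $|\theta|\le1$, we obtain
$$
|\log H_\pm+r_\pm|\le\delta/2+2\delta^2\le\delta.
$$
Because $r_+-r_-=\|\tau\|^2/2$, it follows that $|D-D_0|\le4\delta$ on $G$. Off $G$ we have $|D-D_0|\le4e^{\kappa R^2}$, and $R^2\le m^{1/12}$. Thus, for large $m$ and for all values of $Z$ and the non-zero norms $\|w_i\|$,
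$$
|E\{D(\tau)-D_0(\tau)\mid\mathcal F\}|\le5\delta\qquad(\|\tau\|\le R).\tag{S3}
$$

**Step 3: a probability kernel.** Let $\omega$ be a spherically symmetric random vector with $E\|\omega\|<\infty$ whose characteristic function $\varphi$ vanishes outside the unit ball. For its density one can take the normalized square of the Fourier transform of a smooth radial function supported in the ball of radius $1/2$.

Let $F$ be the density of $\omega/R$. Let $\rho_0$ be the density of $\xi+\omega/R$, where $\xi\sim N(0,I_d)$ is independent of $\omega$. Define the real function
$$
k(u)=\rho_0(u)+(2\pi)^{-d}\int\varphi(\tau/R)\,e^{\mathrm i\tau^Tu}\,E\{D(\tau)\mid\mathcal F\}\,d\tau.
$$
Replacing $D$ by $D_0$ in this formula gives the probability density
$$
\bar k(u)=E\{\chi F(u-\hat z)+(1-\chi)\rho_0(u)\mid\mathcal F\}.
$$
By (S3), $\sup_u|k-\bar k|\lesssim R^{d+2}m^{-1/4}=m^{-1/8}$. Let $\mathbb B$ be the ball of radius $L$, with volume $|\mathbb B|$. For large $m$ we have $\sup_u|k-\bar k|\le\epsilon/|\mathbb B|$.

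Given the data, draw $U\in\mathbb B\cup\{\infty\}$ with density
$$
\epsilon/|\mathbb B|+(1-2\epsilon)k(u)\quad\text{on }\mathbb B,
$$
and put the remaining mass at $\infty$. This density is at least $(1-2\epsilon)\bar k$. The mass at $\infty$ is at least
$$
1-\epsilon-(1-2\epsilon)\Big(\int_{\mathbb B}\bar k+\epsilon\Big)\ge(1-2\epsilon)\int_{\mathbb B^c}\bar k.
$$
So the draw is well defined.

Write $[u]=u$ for $u\in\mathbb B$ and $[u]=\infty$ otherwise, and take $\omega$ independent of the data. The two lower bounds show that, for every $\mu$,
$$
d_{TV}\big\{(Z,U),\ (Z,[\hat z+\omega/R])\big\}\le2\epsilon+P(\chi=0),\tag{S4}
$$
where $\hat z$ is defined arbitrarily when $\chi=0$.

If $\mu=0$, (S2) gives $Ek(u)=\rho_0(u)$. Then $U$ has a law $\rho$ that does not depend on the $\sigma_i$: it has density $\epsilon/|\mathbb B|+(1-2\epsilon)\rho_0$ on $\mathbb B$ and an atom at $\infty$. This law is spherically symmetric. Its total variation distance from the law of $[\xi]$ is at most $\eta_m=2\epsilon+E\|\omega\|/R$.

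**Step 4: normal scores.** Define the increasing function $\Psi$ on $[0,L]$ by
$$
P\{\|\xi\|\le\Psi(s)\}=\rho\{\|u\|\le s\}.
$$
If $U\in\mathbb B$, put $\zeta=\Psi(\|U\|)\,U/\|U\|$. If $U=\infty$, draw $\zeta$ from $N(0,I_d)$ conditioned on $\|\zeta\|>\Psi(L)$. When $\mu=0$, $\zeta$ is exactly $N(0,I_d)$. This proves (a).

With $\|\infty\|=\infty$, the variables $\|U\|\wedge L$ and $\|\zeta\|\wedge L$ are non-decreasing functions of $\|\zeta\|$. So when $\mu=0$,
$$
E\big|\,\|U\|\wedge L-\|\zeta\|\wedge L\,\big|=\int_0^L\big|P(\|U\|\le s)-P(\|\xi\|\le s)\big|\,ds\le L\eta_m.
$$
Markov's inequality and the Gaussian tail bound now give
$$
P(U=\infty\ \text{or}\ \|\zeta-U\|>m^{-a})\lesssim m^{-a}.\tag{S5}
$$

**Step 5: accuracy.** Assume the additional condition of the lemma, which bounds the condition number of $\Sigma$ by $\kappa$. Except with probability $O(e^{-c_0\sqrt m})$, we have $|S_i'/\sigma_i^2-1|\le m^{-1/4}$ for all $i$. On that event,
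$$
\|\hat\Sigma-\Sigma\|\le\kappa m^{-1/4}\lambda_{\min}(\Sigma)/4.
$$
Hence $\chi=1$ and $\|\hat z-z_0\|\lesssim m^{-1/4}\|z_0\|$. Together with (S4), (S5) and $E\|\omega/R\|\lesssim R^{-1}$, this proves (b).

For (c), note that $\eta_m\to0$ implies $\Psi(L)\to\infty$ and $\Psi^{-1}(t)\to t$. For large $m$, the event $\|\zeta\|\le t$ equals the event $\|U\|\le\Psi^{-1}(t)$. By (S4) we may replace $U$ by $\hat z+\omega/R$, whose norm is $\|z_0\|\{1+o_P(1)\}+o_P(1)$ uniformly in $\mu$. The density of $z_0$ is bounded by $(2\pi)^{-d/2}$, so a shrinking shell around the sphere of radius $t$ has uniformly vanishing probability. This proves (c). ∎

### S4. Proof of Theorem 1

The set $\mathcal G$ has $O(n^{1/2})$ points. So $\dim\mathcal N\lesssim n^{1/2}$, and Lemma 1 applies for large $n$. For small $n$, (a) is immediate and (b) holds by enlarging the constant.

For $u\in\mathcal G$, the columns of $X=V(u)V(u)^{-1}X$ lie in $\mathcal N$. Thus all the contrasts $x_{il}^Ty$ have mean zero and are uncorrelated with $X^TV^{-1}y$. They are also uncorrelated with the projection of $y$ onto $\mathcal K$, because $V\mathcal K\subset\mathcal N$. By joint normality, they are independent of these two vectors taken together.

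Condition on the first $m$ contrasts in each group, which determine $\hat v$, and put $\hat J=X^T\hat V^{-1}X$. Then $Z,w_1,\ldots,w_b$ are independent, $w_i\sim N(0,\sigma_i^2I_{2m})$ with $\sigma_i^2=(Mv)_i>0$, and
$$
Z\sim N(\hat J\beta,\Sigma),\qquad\Sigma=X^T\hat V^{-1}V\hat V^{-1}X=\sum_i\sigma_i^2A_i.
$$
When $\beta=0$, Lemma 2(a) shows that the conditional law of $\zeta$ is $N(0,I_d)$. This proves (a).

Now let $v\in\Theta_0$. The eigenvalues of $V$ and $\hat V$ lie in $[c^{-1},bc^2]$. Hence $\sigma_i^2\lesssim1$, $\|A_i\|\lesssim1$ and $\lambda_{\min}(\Sigma)\gtrsim1$. The additional condition of Lemma 2 therefore holds for a constant $\kappa$. Moreover,
$$
\|\hat v-v\|\le2\|M^{-1}s-v\|+n^{-1/(2b)},\qquad E\|M^{-1}s-v\|^2\lesssim n^{-1}.
$$
Since $\Theta_0$ is bounded, this gives the bound on $\hat v$ in (b).

Inverses and square roots are Lipschitz on matrices whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Therefore
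$$
\|\Sigma^{-1/2}X^T\hat V^{-1}-J^{-1/2}X^TV^{-1}\|\lesssim\|\hat v-v\|.\tag{S6}
$$
When $\beta=0$, the independence noted above gives $E(\|z_0-z\|^2\mid\hat v)\lesssim\|\hat v-v\|^2$. With Lemma 2(b), we get $P(\|\zeta-z\|>n^{-a})\lesssim n^{-a}$. Both $\zeta$ and $z$ are standard normal, so the Cauchy–Schwarz inequality turns this into the moment bound in (b).

For (c), (S6) shows that the conditional mean of $z_0$ is $\{I_d+O(\|\hat v-v\|)\}J^{1/2}\beta$. Let $f(s)=P(\|\xi+\nu\|>t)$ for $\|\nu\|=s$. This function is continuous and tends to one as $s\to\infty$. Hence $\sup_s|f\{(1+\varepsilon)s\}-f(s)|\to0$ as $\varepsilon\to0$. Lemma 2(c) completes the proof. ∎

### S5. Proofs of Theorem 2 and Corollary 1

The admissible choices of $(x_{il})$ and $M$ in Algorithm 1 form a non-empty compact set, and its graph as a function of $X$ is closed. We take a Borel selection, so that $\tilde{\mathcal L}$ is well defined.

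Fix $(C,\Gamma)$. Put $H_g=J_g^{1/2}\Gamma J_g^{1/2}$ and $\hat H_g=\hat J_g^{1/2}\Gamma\hat J_g^{1/2}$, and write $\Lambda_g=\Lambda(z_g;H_g)$ and $\tilde\Lambda_g=\Lambda(\zeta_g;\hat H_g)$. By Theorem 1(a), $E_0(\tilde\Lambda_g\mid\hat v_g)=1$. Independence between genes and Fubini's theorem prove (a).

For (b), note that $\tilde{\mathcal L}\,dP_0$ is a probability measure. So $E_1\log(\mathcal L/\tilde{\mathcal L})$ is a Kullback–Leibler divergence between two mixtures over $\pi$. By its non-negativity, its joint convexity and its additivity over genes,
$$
0\le E_1\log(\mathcal L/\tilde{\mathcal L})\le\int\sum_gE_0(\Lambda_g\Delta_g)\,d\pi,\qquad\Delta_g=\log(\Lambda_g/\tilde\Lambda_g).
$$
We now use the exact identity $E_0\tilde\Lambda_g=E_0\Lambda_g$, together with $e^{-x}-1+x\le\frac12x^2\max(1,e^{-x})$:
$$
E_0(\Lambda_g\Delta_g)=E_0\{\Lambda_g(e^{-\Delta_g}-1+\Delta_g)\}\le\tfrac12E_0\{(\Lambda_g+\tilde\Lambda_g)\Delta_g^2\}.\tag{S7}
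$$

We have $\|H_g\|,\|\hat H_g\|\le c\gamma\le c^2$ and $\|H_g-\hat H_g\|\lesssim\gamma\|\hat v_g-v_g\|$. The formula for $\Lambda$ then gives
$$
|\Delta_g|\lesssim\gamma\big\{\|\hat v_g-v_g\|(1+\|z_g\|^2)+\|\zeta_g-z_g\|(\|\zeta_g\|+\|z_g\|)\big\}.
$$
For $q=1+1/(2c^2)$, a Gaussian integral shows that $E_0\Lambda_g^q$ and $E_0\tilde\Lambda_g^q$ are bounded. Hölder's inequality and Theorem 1(b) therefore bound (S7) by a constant times $\gamma^2n^{-a}$. Summing over $g$ proves (b). ∎

For Corollary 1, the size bound is Markov's inequality. Let $\beta_n\to0$ be the type II error of the oracle test. For any $x>0$, splitting on that test's decision gives
$$
P_1(\mathcal L\le x)\le\beta_n+xe^{-\delta n}.
$$
The negative part of $\log(\mathcal L/\tilde{\mathcal L})$ has $P_1$-mean at most $E_1(\tilde{\mathcal L}/\mathcal L)=1$. By Theorem 2(b), its positive part therefore has mean $o(n)$. With $s=(\delta-\delta')n/2$,
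$$
P_1(\tilde{\mathcal L}<e^{\delta'n})\le P_1(\mathcal L\le e^{\delta'n+s})+P_1\{\log(\mathcal L/\tilde{\mathcal L})>s\}\le\beta_n+e^{-s}+o(n)/s\to0.\qquad∎
$$

### S6. Proof of Theorem 3

Under $P_0$ and given $\hat v_1,\ldots,\hat v_p$, the $\zeta_g$ are independent standard normals by Theorem 1(a). So the size is exactly $\alpha$. The $J_g$ and $\hat J_g$ are bounded above and away from zero. By the Berry–Esseen theorem, the critical value tends to $\Phi^{-1}(1-\alpha)$, uniformly in the $\hat J_g$.

Let $T^*$ be $T$ with $(J_g,z_g)$ in place of $(\hat J_g,\zeta_g)$. Under $P_0$, the variables
$$
\hat J_g(\zeta_g^2-1)-J_g(z_g^2-1)
$$
are independent and have mean exactly zero. By Theorem 1(b), their variances are $O(n^{-a})$. Their sum is therefore $o_P(p^{1/2})$, whatever the relation between $p$ and $n$. Also $p^{-1}\sum_g|\hat J_g^2-J_g^2|\to0$ in mean. Hence $T-T^*\to0$ in $P_0$-probability.

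Since $\gamma=O(p^{-1/2})$, a Taylor expansion gives
$$
\log\mathcal L=\frac\gamma2\sum_gJ_g(z_g^2-1)-\frac{\gamma^2}4\sum_gJ_g^2+o_P(1)=hT^*-\frac{h^2}2+o_P(1),
$$
and $T^*\to N(0,1)$ in distribution under $P_0$. Le Cam's third lemma gives $T\to N(h,1)$ under the alternative, which yields the stated power. The same expansion shows that the Neyman–Pearson test based on $\mathcal L$ has the same limiting power. ∎
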